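# Poisson Exchange as Greedy Selection: A Short Proof for Weakly Submodular Maximization over Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Many subset selection tasks have objectives that are only $\gamma$-weakly submodular. Fu, Qiao, Tao, Wan and Zhang (2026) proved that, for such objectives, their Maximum-Gain Poisson Exchange algorithm (MGPE) comes arbitrarily close to the ratio $\rho_\gamma=1-(\gamma/(2-\gamma))^{\gamma^2/(2(1-\gamma))}$ over any matroid, and to $1-e^{-\gamma}$ under a cardinality constraint. Their proof differentiates a potential along a continuous-time Markov chain on bases. We give a short proof of both guarantees for the same algorithm. The main observation is that the $k$ positions of the base are updated for the last time at independent uniform times. When the output is listed in this order, each exchanged element has been chosen to maximize its expected marginal value over its predecessors. The value of the output is then a telescoping sum of $k$ terms, which we bound as in the analysis of the greedy algorithm. The refined offline guarantees of Fu et al. follow in a few more lines.

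## 1. Introduction

Choosing a few useful items from a large collection is a basic task in feature selection, sensor placement and data summarization. A standard model consists of a monotone utility $f:2^U\to\mathbb R_+$ and a matroid $\mathcal M=(U,\mathcal I)$ of rank $k$, and asks for $\max_{S\in\mathcal I}f(S)$.

For submodular $f$, the optimal ratio $1-1/e$ is attainable (Calinescu et al., 2011). Objectives such as those of sparse regression are not submodular, and Das and Kempe (2011) introduced the submodularity ratio $\gamma$ to handle them. Over general matroids, Chen et al. (2018) obtained the factor $(1+1/\gamma)^{-2}$, which is only $1/4$ at $\gamma=1$. Fu et al. (2026) recently raised it to $\rho_\gamma$, which tends to $1-1/e$ as $\gamma\to1$.

Their algorithm MGPE is easy to state, but its analysis has several layers. It differentiates the transition probabilities of the random base, computes the generator of a conditioned value process, and integrates the result through a comparison principle for one-sided derivatives. The cardinality case needs a further weighted expansion over all subsets of a base. The greedy algorithm, by contrast, is analyzed by adding up $k$ marginal values. This suggests a question.

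> **Q1.** Can the guarantees of MGPE be proved by adding up the marginal values of the $k$ elements that it returns?

We show that they can, provided that the elements are listed in the order of their last exchange.

### 1.1. Our Results

Our main contribution is a new proof of the following theorem. Throughout, $O$ is an optimal base, and $S_{\rm out}$ is the output of MGPE with start time $\varepsilon\in(0,1)$ and any initial base.

**Theorem 1 (Fu et al., 2026, Theorem 1).** *Let $f$ be monotone and $\gamma$-weakly submodular.*

*(i) For every matroid, $\mathbb E[f(S_{\rm out})]\ge(\rho_\gamma-\varepsilon)f(O)$, where*
$$\rho_\gamma=1-\Big(\frac{\gamma}{2-\gamma}\Big)^{\frac{\gamma^2}{2(1-\gamma)}}\quad(0<\gamma<1),\qquad \rho_1=1-1/e.$$

*(ii) For a cardinality constraint, $\mathbb E[f(S_{\rm out})]\ge(1-e^{-\gamma}-\varepsilon)f(O)$.*

The idea is to follow the set $K_t$ of elements of the current base that are never touched from time $t$ on. This set grows one element at a time, from $\varnothing$ to $S_{\rm out}$. The algorithm cannot see $K_t$, which depends on the future. Given the past, however, $K_t$ contains each element of the current base independently with probability $t$. This is exactly the sampling law against which MGPE maximizes marginal values. Thus MGPE acts as a greedy algorithm for the hidden set $K_t$. No element ever leaves this set, so the analysis has no deletions to pay for.

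The argument also gives the other offline theorem of Fu et al.

**Theorem 2 (Fu et al., 2026, Theorem 2).** *Let $f$ be monotone, and let the matroid be arbitrary.*

*(i) If $f$ is $(\gamma,\beta)$-weakly submodular and $\zeta=\max\{\gamma,2-\beta\}$, then $\mathbb E[f(S_{\rm out})]\ge(R_{\gamma,\beta}-\varepsilon)f(O)$. Here $R_{\gamma,\beta}=1-(\zeta/(2-\zeta))^{\gamma\zeta/(2(1-\zeta))}$, read as $1-e^{-\gamma}$ when $\zeta=1$.*

*(ii) If $f$ is $\alpha$-weakly DR-submodular, then $\mathbb E[f(S_{\rm out})]\ge(1-e^{-\alpha}-\varepsilon)f(O)$.*

The only outside results we use are Brualdi's exchange theorem and textbook properties of Poisson processes. We do not treat the online extensions of Fu et al.

### 1.2. Related Work

Table 1 sets the two proofs of Theorem 1 side by side.

**Table 1:** The steps in the proof of Theorem 1.

| Step | Fu et al. (2026) | This paper |
|---|---|---|
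| Value of the process | Derivatives of transition probabilities, then a conditioned generator (their App. B) | A telescoping sum of $k$ marginals (Eq. (5), Lemma 7) |
| Passage to the ratio | A comparison principle for right derivatives, and a two-case estimate for the start time (App. A) | One integration by parts (Lemma 8) |
| Gain over a matroid | A two-element inequality, then absorption (App. C.1–C.2) | The same inequality, applied directly (Lemma 9) |
| Gain under cardinality | A weighted expansion over subsets, in two cases (App. C.4) | Deleting the element of least gain (Lemma 10) |

**Poisson processes on matroid bases.** Ganz Rozenman et al. (2026) introduced exchanges at rate $k/t$ for submodular objectives. They arrived at this rate by rounding continuous greedy on the fly, and analyzed the process through its transition probabilities. Fu et al. follow that analysis. Wan and Zhang (2026), who also use leave-one-out marginals, derive the generator by splitting each path into drift and jumps and proving an identity for sums over Poisson events. All three papers track the expected multilinear value of the scaled base. Lemma 7 identifies this potential as $\mathbb E[f(K_t)]$, which makes the generator unnecessary.

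**Weakly submodular maximization.** Greedy attains $1-e^{-\gamma}$ under a cardinality constraint (Das and Kempe, 2011), but has no constant ratio over general matroids when $\gamma<1$ (Ward and Feldman, 2026). Thiery and Ward (2022) introduced the upper ratio $\beta$. Our Lemma 9 and its variant for $\beta$ use two ideas of Fu et al.: applying weak submodularity to a pair of elements, and noting that the deleted element may be reinserted. There we only shorten the calculation.

**Greedy selection with random labels.** TabularGreedy (Streeter, Golovin and Krause, 2009) gives the blocks of a partition matroid independent uniform colors and optimizes greedily in color order. Our last exchange times play the role of those colors. Their uniformity is the continuous form of reservoir sampling (see Vitter, 1985). Conditioning on a uniform label and integrating against an exponential weight is also familiar from online matching (Devanur, Jain and Kleinberg, 2013).

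## 2. Preliminaries

### 2.1. Notation and Approximate Submodularity

We abbreviate $A\cup\{e\}$ to $A+e$ and $A\setminus\{e\}$ to $A-e$, and put $[k]=\{1,\dots,k\}$. The marginal $f(e\mid A)=f(A+e)-f(A)$ is zero when $e\in A$. As in Fu et al., $f$ is always monotone with $f(\varnothing)=0$.

**Definition 3 (Weak submodularity).** For $\gamma\in(0,1]$, we call $f$ *$\gamma$-weakly submodular* if $\sum_{e\in B\setminus A}f(e\mid A)\ge\gamma(f(B)-f(A))$ whenever $A\subseteq B$.

Taking $A=X$ and $B=X\cup O$ and using monotonicity gives the usual greedy inequality
$$\gamma\big(f(O)-f(X)\big)\le\sum_{o\in O}f(o\mid X)\qquad\text{for all }X\subseteq U. \tag{1}$$

The next two notions are needed only for Theorem 2.

**Definition 4 (Two-sided weak submodularity).** For $\beta\ge1$, a $\gamma$-weakly submodular $f$ is *$(\gamma,\beta)$-weakly submodular* if also $\sum_{e\in B\setminus A}f(e\mid B-e)\le\beta(f(B)-f(A))$ whenever $A\subseteq B$.

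**Definition 5 (Weak DR-submodularity).** For $\alpha\in(0,1]$, we call $f$ *$\alpha$-weakly DR-submodular* if $f(e\mid A)\ge\alpha f(e\mid B)$ for all $e\in U$ and $A\subseteq B$.

### 2.2. Matroids and Exchange Maps

Let $\mathcal B$ be the family of bases of $\mathcal M$, each of size $k\ge1$. By monotonicity, some base $O$ is optimal. Under a cardinality constraint, every $k$-element set is a base.

**Lemma 6 (Brualdi, 1969).** *Any two bases $S,O$ admit a bijection $h:S\to O$ that fixes $S\cap O$ pointwise and satisfies $S-i+h(i)\in\mathcal B$ for all $i\in S$.*

### 2.3. Multilinear Extension

We write $R\sim t\mathbf 1_S$ if $R$ is a random subset of $S$ that contains each element independently with probability $t$. The multilinear extension $F$ of $f$ serves only as notation:
$$F(t\mathbf 1_S)=\mathbb E[f(R)],\qquad \nabla_jF(t\mathbf 1_{S-i})=\mathbb E[f(j\mid R-i)]\quad(j\notin S-i). \tag{2}$$

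### 2.4. Poisson Clocks over $(0,1]$

A *clock* is a Poisson process on $(0,1]$ with rate $1/t$, and its points are *rings*. The substitution $u=\ln(1/t)$ turns a clock into a unit-rate Poisson process on $[0,\infty)$, whose gaps are independent exponential variables. The first point of that process corresponds to the *last ring* $T$ of the clock. We use three standard facts (see Kingman, 1993).

- **(P1)** If the events of a Poisson process of rate $k/t$ receive independent uniform labels in $[k]$, then the label classes are $k$ independent clocks.
- **(P2)** The event $\{T<t\}$ says that no ring lies in $[t,1]$. It is therefore independent of the rings before $t$, and has probability $e^{-\ln(1/t)}=t$. In particular, $T$ is uniform on $(0,1)$.
- **(P3)** Given $T=t$, the rings before $t$ have their unconditional law. Indeed, the conditioning fixes the first gap and leaves the others unchanged, so the points beyond $u=\ln(1/t)$ still form a unit-rate process.

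## 3. Maximum-Gain Poisson Exchange

Algorithm 1 restates MGPE. Like Fu et al., we assume that the marginals in (2) can be evaluated exactly.

> **Algorithm 1: MGPE (Fu et al., 2026)**
>
> **Input:** a matroid $\mathcal M$ of rank $k$, a start time $\varepsilon\in(0,1)$, and $F$.
>
> 1. Let $A$ be any base.
> 2. At each event $t\in(\varepsilon,1]$ of a Poisson process of rate $k/t$, in increasing order:
>    - pick $i\in A$ uniformly at random;
>    - among all $j$ with $A-i+j\in\mathcal B$, pick one maximizing $\nabla_jF(t\mathbf 1_{A-i})$;
>    - replace $A$ by $A-i+j$.
> 3. Return $S_{\rm out}=A$.

The choice $j=i$ is allowed. Ties may be broken by any measurable rule that depends only on the past. If this rule or the initial base uses additional independent randomness, we condition on it. The pseudocode of Fu et al. also makes an exchange at time $\varepsilon$, which merely changes the initial base.

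For a base $S$ and $R\sim t\mathbf 1_S$, define the *gain* of $i\in S$ and the total gain by
$$g_i(S,t)=\max_{j:\,S-i+j\in\mathcal B}\mathbb E[f(j\mid R-i)],\qquad G(S,t)=\sum_{i\in S}g_i(S,t). \tag{3}$$

### 3.1. Last-Ring Analysis of Maximum-Gain Poisson Exchange

Store the base in $k$ *slots*, with each new element taking the slot just vacated. By (P1), we may give the slots independent clocks and update a slot whenever its clock rings. Rings in $(0,\varepsilon]$ trigger no update. Let $A_t$ be the base held just before time $t$.

Let $T_\ell$ be the last ring of slot $\ell$, and let $s_\ell$ be the final content of that slot. The times $T_1,\dots,T_k$ are independent and uniform, hence almost surely distinct. Put
$$K_t=\{s_\ell:T_\ell<t\},\qquad \Delta_\ell=f(s_\ell\mid K_{T_\ell}),\qquad d(t)=\sum_{\ell=1}^k\mathbb E[\Delta_\ell\mid T_\ell=t]. \tag{4}$$
The function $d$ is bounded and nonnegative. Almost surely $K_1=S_{\rm out}$, and telescoping gives $f(K_t)=\sum_{\ell:\,T_\ell<t}\Delta_\ell$. Since each $T_\ell$ is uniform,
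$$q(t):=\mathbb E[f(K_t)]=\int_0^t d(r)\,\mathrm dr,\qquad q(1)=\mathbb E[f(S_{\rm out})]. \tag{5}$$

The key lemma expresses $q$ and $d$ through the base that the algorithm sees.

**Lemma 7 (Last rings).** *For $t\in(\varepsilon,1)$,*
$$q(t)=\mathbb E[F(t\mathbf 1_{A_t})]\qquad\text{and}\qquad d(t)=\mathbb E[G(A_t,t)].$$

Combined with (5), it reduces the analysis to an inequality about one fixed base.

**Lemma 8 (From gains to ratios).** *Let $\eta:[0,1]\to[0,1]$ be continuous, and suppose that*
$$G(S,t)\ge\eta(t)\big(f(O)-F(t\mathbf 1_S)\big)\qquad\text{for all }S\in\mathcal B,\ t\in(0,1). \tag{6}$$
*Then $\mathbb E[f(S_{\rm out})]\ge\big(1-e^{-\int_0^1\eta}-\varepsilon\big)f(O)$.*

Both lemmas are proved in Appendix A.

### 3.2. $\gamma$-Weakly Submodular Objectives

We obtain (6) from the greedy inequality (1) by charging each optimal element $h(i)$ to the gain $g_i$. Over a general matroid, its expected marginal is at most $g_i$ when $i$ is absent from the sample, and at most $(2/\gamma-1)g_i$ when $i$ is present.

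**Lemma 9 (Matroid gain).** *If $f$ is $\gamma$-weakly submodular, then (6) holds with*
$$\eta(t)=\frac{\gamma}{1-t+\kappa t},\qquad \kappa=\frac2\gamma-1.$$

Under a cardinality constraint, every element outside $S$ can replace the element of least gain. Removing that one element from the sample avoids the factor $\kappa$.

**Lemma 10 (Cardinality gain).** *If $f$ is $\gamma$-weakly submodular and every $k$-element set is a base, then (6) holds with $\eta(t)=\gamma$.*

Theorem 1 follows by inserting these two functions into Lemma 8. The proofs are in Appendix B.

### 3.3. Refined Weak Submodularity

Lemmas 7 and 8 use no form of submodularity. Additional structure therefore changes only the function $\eta$.

**Lemma 11 (Refined gains).** *If $f$ is $(\gamma,\beta)$-weakly submodular, then Lemma 9 holds with $\kappa=2/\zeta-1$, where $\zeta=\max\{\gamma,2-\beta\}$. If $f$ is $\alpha$-weakly DR-submodular, then (6) holds with $\eta(t)=\alpha$.*

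Appendix C proves this lemma and deduces Theorem 2.

## 4. Conclusion

We reproved the offline guarantees of MGPE by ordering its output according to the last ring of each slot. This order also explains the design of the algorithm. The rate $k/t$ makes the last rings uniform, the point $t\mathbf 1_A$ describes the elements that are already final, and the leave-one-out rule is the greedy choice against them.

## Appendix A. Proofs of Section 3.1

### A.1. Proof of Lemma 7

Let $H$ record the rings of all $k$ clocks before time $t$. It determines $A_t$ and the contents $a_1,\dots,a_k$ of the slots just before $t$. A slot with $T_m<t$ is never updated again, so
$$K_t=\{a_m:T_m<t\}.$$
By (P2), the $k$ events $\{T_m<t\}$ have probability $t$ each, and are independent of one another and of $H$. Hence $K_t\sim t\mathbf 1_{A_t}$ given $H$. This proves the first identity.

Now condition on $T_\ell=t$. The other clocks are unaffected, and by (P3) the record $H$ keeps its law. The argument above still applies to the slots $m\ne\ell$, while $a_\ell\notin K_t$. So $K_t\sim t\mathbf 1_{A_t-a_\ell}$ given $H$. The element $s_\ell$ is the one selected at time $t$. It is determined by $H$, and among the feasible replacements for $a_\ell$ it maximizes the expected marginal against exactly this law. Therefore
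$$\mathbb E[\Delta_\ell\mid T_\ell=t,\,H]=g_{a_\ell}(A_t,t).$$
Average over $H$, whose law is the unconditional one for every $\ell$, and sum over $\ell$. This proves the second identity. ∎

### A.2. Proof of Lemma 8

By Lemma 7 and (6), we have $d+\eta q\ge\eta f(O)$ on $(\varepsilon,1)$. On $(0,\varepsilon]$ we have $d+\eta q\ge0$. Let $w(t)=\exp(-\int_t^1\eta)$, so that $w(1)=1$ and $w'=\eta w\le1$. By (5) and integration by parts,
$$\mathbb E[f(S_{\rm out})]=w(1)q(1)=\int_0^1w\,(d+\eta q)\ \ge\ f(O)\int_\varepsilon^1w'=\big(1-w(\varepsilon)\big)f(O).$$
Finally, $w'\le1$ gives $w(\varepsilon)\le w(0)+\varepsilon=e^{-\int_0^1\eta}+\varepsilon$. ∎

## Appendix B. Proofs of Section 3.2

Here and in Appendix C, fix a base $S$, a time $t\in(0,1)$ and a map $h:S\to O$ as in Lemma 6. Let $R\sim t\mathbf 1_S$ and write $g_i=g_i(S,t)$. Both $h(i)$ and $i$ are candidates in (3), so
$$\mathbb E[f(h(i)\mid R-i)]\le g_i\qquad\text{and}\qquad\mathbb E[f(i\mid R-i)]\le g_i. \tag{7}$$

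### B.1. Proof of Lemma 9

Fix $i\in S$, and put $o=h(i)$ and $X=R-i$. If $o\ne i$, then Definition 3 for $X\subseteq X+i+o$ reads
$$f(i\mid X)+f(o\mid X)\ge\gamma\big(f(i\mid X)+f(o\mid X+i)\big). \tag{8}$$
Equivalently, $f(o\mid X+i)\le\frac1\gamma f(o\mid X)+(\frac1\gamma-1)f(i\mid X)$. This also holds if $o=i$, since the left side is then zero. By (7), it follows that $\mathbb E[f(o\mid X+i)]\le\kappa g_i$. The event $\{i\in R\}$ is independent of $X$, so
$$\mathbb E[f(o\mid R)]=(1-t)\,\mathbb E[f(o\mid X)]+t\,\mathbb E[f(o\mid X+i)]\le(1-t+\kappa t)\,g_i.$$
Summing over $i$ and applying (1) to $R$ gives $\gamma(f(O)-F(t\mathbf 1_S))\le(1-t+\kappa t)\,G(S,t)$. ∎

### B.2. Proof of Lemma 10

Let $m\in S$ have the least gain $g_m$. We claim that $\mathbb E[f(h(i)\mid R-m)]\le g_i$ for every $i\in S$.

If $h(i)\notin S-m$, then $S-m+h(i)$ is a base, so the expectation is at most $g_m\le g_i$. Otherwise $h(i)\in S\cap O$, and hence $h(i)=i\ne m$. In that case
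$$\mathbb E[f(i\mid R-m)]=(1-t)\,\mathbb E[f(i\mid R-m-i)]\le\mathbb E[f(i\mid R-i)]\le g_i.$$
The equality holds because the marginal vanishes when $i\in R$. The first inequality holds because its left side is the contribution of the event $\{m\notin R\}$ to its right side. This proves the claim.

By monotonicity, (1) applied to $R-m$, and the claim,
$$\gamma\big(f(O)-F(t\mathbf 1_S)\big)\le\gamma\big(f(O)-\mathbb E[f(R-m)]\big)\le\sum_{i\in S}\mathbb E[f(h(i)\mid R-m)]\le G(S,t).\qquad∎$$

### B.3. Proof of Theorem 1

Since $\kappa\ge1$, the function $\eta$ of Lemma 9 takes values in $[0,1]$. Its integral is $1$ if $\gamma=1$. Otherwise it is
$$\int_0^1\frac{\gamma\,\mathrm dt}{1+(\kappa-1)t}=\frac{\gamma\ln\kappa}{\kappa-1}=\frac{\gamma^2}{2(1-\gamma)}\ln\frac{2-\gamma}{\gamma}.$$
In both cases $1-e^{-\int_0^1\eta}=\rho_\gamma$, and Lemma 8 gives (i). Part (ii) is Lemma 8 with the function $\eta\equiv\gamma$ of Lemma 10. ∎

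## Appendix C. Proofs of Section 3.3

### C.1. Proof of Lemma 11

Suppose that $f$ is $(\gamma,\beta)$-weakly submodular. In the notation of Appendix B.1, let $o\ne i$ and $D=f(X+i+o)-f(X)$. Definition 4 gives
$$f(i\mid X)+f(o\mid X)=2D-f(o\mid X+i)-f(i\mid X+o)\ge(2-\beta)D.$$
So (8) holds with $\zeta\in(0,1]$ in place of $\gamma$. The rest of Appendix B.1 then applies with $\kappa=2/\zeta-1$, and with (1) unchanged.

Now suppose that $f$ is $\alpha$-weakly DR-submodular. Write $S=\{i_1,\dots,i_k\}$ and $o_r=h(i_r)$. Then
$$\alpha\big(f(O)-f(R)\big)\le\alpha\sum_{r=1}^kf(o_r\mid R+o_1+\dots+o_{r-1})\le\sum_{r=1}^kf(o_r\mid R-i_r).$$
Taking expectations and using (7) gives (6) with $\eta\equiv\alpha$. ∎

### C.2. Proof of Theorem 2

Apply Lemma 8 to the two functions of Lemma 11. The first has integral $\frac{\gamma\ln\kappa}{\kappa-1}=\frac{\gamma\zeta}{2(1-\zeta)}\ln\frac{2-\zeta}{\zeta}$ if $\zeta<1$, and $\gamma$ if $\zeta=1$. This gives (i). The second has integral $\alpha$, which gives (ii). ∎
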